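# Attracting cycles and a star-shapedness criterion for the relaxed inertial algorithm on split equality problems with a concave constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Kao and Che proved the convergence of two relaxed inertial algorithms for the convex split equality feasibility problem, but their first numerical example has a concave constraint function $q$. We study, in finite dimensions, how far convergence extends to such constraints. Let $Q=\{q\le 0\}$ be the region below the graph of a $C^2$ convex function, and let $K$ be compact and convex. The iterates are bounded and approach the solution set on all problems with $B^{-1}(A(C))=K$ if and only if $Q$ is star-shaped with respect to a point of $K$. Necessity holds for every concave $C^2$ function that changes sign and has a connected zero set. It is proved by constructing a cycle which, for the first algorithm with a constant stepsize, attracts an open set of initial points under every admissible choice of inertia. The numerical example has no star center. Nevertheless, we prove that both algorithms solve it from every initial point when the stepsize parameter satisfies $\sigma\ge 1/2$.

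*Keywords:* Split equality feasibility problem, relaxed inertial algorithm, concave constraint, star-shaped set, attracting cycle.

*2020 MSC:* 47J25, 65K05, 90C26, 52A30.

## 1. Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be linear maps between Euclidean spaces, and let $C=\{x\mid c(x)\le0\}$ and $Q=\{y\mid q(y)\le 0\}$. The split equality feasibility problem asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

It extends the split feasibility problem of Censor and Elfving [3]. Projection methods for convex $C$ and $Q$ were given by Moudafi [13] and by Byrne and Moudafi [2]. Li, Kao and Che [11] combined the half-space relaxation of [5, 15], the inertial step of [4] and a stepsize that needs no operator norms. They proved convergence for convex $c$ and $q$.

However, [11, Example 4.1] uses

$$q(y)=y_3-y_1^2-1. \tag{1.2}$$

This function is concave, and $Q$ is not convex: it contains $(\pm1,0,2)$ but not $(0,0,2)$. The reported experiments succeed all the same, which raises the question of how far the theorems of [11] extend to concave $q$.

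Neither of the usual arguments applies. The half-spaces that replace $Q$ now lie inside $Q$ and may exclude a solution, so the distance to that solution can increase. The half-spaces that replace $C$ may exclude the current point, so $\|Ax-By\|$ can increase too.

The closest earlier results concern other methods. The convex-concave procedure [12] linearizes concave constraints but keeps convex ones exact. Gibali, Sabach and Voldman [6] proved convergence to critical points for semi-algebraic split feasibility problems, using exact projections. Lewis, Luke and Malick [10] proved local convergence of nonconvex alternating projections, and Nie and Zhao [14] treated polynomial constraints by semidefinite relaxations. We know of no global convergence criterion for the method of [11] with a concave constraint.

Call the convex set $K=\{y\mid By\in A(C)\}$ the *target set* of (1.1). The $y$-components of the solutions form $K\cap Q$. Our results are the following.

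1. Let $q$ be concave and $C^2$, with a sign change and a connected zero set. Let $K$ be any nonempty compact convex set containing no star center of $Q$. Then, on some problem with target set $K$, the first algorithm of [11] with a constant stepsize has an attracting cycle (Theorem 3.4). The stepsize may be arbitrarily small, and a cycle can occur even when every fixed point of the iteration is a solution.
2. If $q(y)=y_n-\phi(y_1,\dots,y_{n-1})$ with $\phi$ convex and $C^2$, this is the only obstruction for compact $K$ (Corollary 3.5).
3. With the particular data of [11, Example 4.1] and $\sigma\ge1/2$, both algorithms converge to a solution from every initial point (Theorem 4.2).

The main result is the first. The strategy of prescribing an orbit and then interpolating a convex function is known from [1, 7], and an attracting cycle of the heavy-ball method appears in [9]. Here the interpolated function must also describe a set with a prescribed image $K$.

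Section 2 collects the geometric facts, Section 3 proves the criterion, and Section 4 treats the examples.

## 2. Preliminaries

All spaces are finite-dimensional, and $H_2=\mathbb R^n$. The function $c$ is finite and convex, and $C\neq\emptyset$. The function $q$ is concave and $C^1$, and it takes both signs. Put

$$D=\{q>0\},\qquad \Sigma=\{q=0\}=\partial D,$$

$$\ell_y(y')=q(y)+\langle\nabla q(y),y'-y\rangle,\qquad Q(y)=\{\ell_y\le0\}.$$

Concavity gives $\ell_y\ge q$, so $Q(y)\subset Q$. The gradient of $q$ does not vanish on $Q$, and there we write $\nu(y)=-\nabla q(y)/\|\nabla q(y)\|$.

The projection onto a nonempty closed convex set $V$ satisfies

$$\langle x-P_Vx,\,x'-P_Vx\rangle\le0\qquad(x'\in V). \tag{2.1}$$

With $t_+=\max\{t,0\}$ and $\nabla q(y)\ne0$, we have

$$P_{Q(y)}\tilde y=\tilde y-\ell_y(\tilde y)_+\,\frac{\nabla q(y)}{\|\nabla q(y)\|^2}. \tag{2.2}$$

**Definition 2.1.** A point $y^*$ is a *star center* of $Q$ if $[y^*,y]\subset Q$ for all $y\in Q$. The set of star centers is denoted by $\ker Q$. We also put $Q^\circ=\bigcap_{y\in\mathbb R^n}Q(y)$. We say that $q$ has *graph form* if $q(y)=y_n-\phi(y_1,\dots,y_{n-1})$ with $\phi$ convex.

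The description of star centers by tangent half-spaces is classical (compare [8]).

**Lemma 2.2.** *We have $Q^\circ\subset\ker Q=\bigcap_{p\in\Sigma}Q(p)$. If $q$ has graph form, then $Q^\circ=\ker Q$.*

*Proof.* Let $y^*\in\ker Q$ and $p\in\Sigma$. Then $q\le q(p)$ on $[p,y^*]$, so $\ell_p(y^*)\le0$.

Conversely, suppose that $[y^*,y]$ contains a point $y'\in D$ for some $y\in Q$. Take $p\in\Sigma\cap[y',y]$. Then $\ell_p(y')>0=\ell_p(p)$, and hence $\ell_p(y^*)>0$.

In graph form, $\ell_y$ does not depend on $y_n$, so it equals $\ell_p$ for some $p\in\Sigma$. $\square$

**Lemma 2.3.** *Let $K$ be nonempty, compact and convex, with $K\cap\ker Q=\emptyset$. There are $p_1,\dots,p_m\in\Sigma$, positive weights $\lambda_i$ with sum $1$, and $\mu>0$ such that*

$$\sum_{i=1}^m\lambda_i\langle\nu(p_i),y-p_i\rangle\le-3\mu\qquad(y\in K). \tag{2.3}$$

*Proof.* By compactness, finitely many of the sets $Q(p)$, $p\in\Sigma$, have no common point in $K$. The image of $K$ under the corresponding affine map $y\mapsto(\langle\nu(p_i),y-p_i\rangle)_i$ is compact, convex and disjoint from the nonnegative orthant. Separate these two sets strictly and discard the zero weights. $\square$

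## 3. Main results

Write $z=(x,y)$ and $S=\{z\mid x\in C,\ Ax=By\}$. Fix $0<\epsilon<\delta$ and $\sigma,\alpha\in(0,1)$. The following scheme contains both algorithms of [11], with all the parameter choices allowed there. The first algorithm is the case $\alpha_k\equiv1$.

**Algorithm 3.1.**

*Initialization:* Choose $z^0,z^1\in H_1\times H_2$.

*Iterative step:* For $k\ge1$, choose $\xi^k\in\partial c(x^k)$, put $C_k=\{x\mid c(x^k)+\langle\xi^k,x-x^k\rangle\le0\}$, and compute

$$\begin{cases}
w^k=(u^k,v^k)=z^k+\theta_k(z^k-z^{k-1}),\qquad r^k=Au^k-Bv^k,\\
\hat x^k=P_{C_k}(u^k-\gamma_kA^*r^k),\qquad \hat y^k=P_{Q(y^k)}(v^k+\gamma_kB^*r^k),\\
z^{k+1}=(1-\alpha_k)w^k+\alpha_k(\hat x^k,\hat y^k).
\end{cases}$$

Here $\alpha_k\in[\alpha,1]$, and

$$0\le\theta_k\le1,\qquad \theta_k\max\{\|x^k-x^{k-1}\|,\|y^k-y^{k-1}\|\}\le k^{-2}, \tag{3.1}$$

$$\epsilon<\gamma_k<\delta,\qquad \gamma_k(\|A^*r^k\|^2+\|B^*r^k\|^2)\le2(1-\sigma)\|r^k\|^2. \tag{3.2}$$

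In particular, $\|w^k-z^k\|\le\sqrt2\,k^{-2}$. Abbreviate $\ell_k=\ell_{y^k}$, and denote the corrections made by the two projections by

$$a^k=u^k-\gamma_kA^*r^k-\hat x^k,\qquad b^k=v^k+\gamma_kB^*r^k-\hat y^k=t_k\nabla q(y^k).$$

Then $t_k\ge0$ and $t_k\ell_k(\hat y^k)=0$. Put

$$\Delta_k=2\sigma\gamma_k\|r^k\|^2+\|a^k\|^2+\|b^k\|^2.$$

We first record what remains of the Fejér argument used in [11].

**Lemma 3.2.** *For every $z^*\in S$,*

$$\|z^{k+1}-z^*\|^2\le\|w^k-z^*\|^2-\alpha_k\big(\Delta_k-2t_k\ell_k(y^*)\big). \tag{3.3}$$

*If $\{z^k\}$ is bounded and $\Delta_k\to0$, then $r^k\to0$, $(\hat x^k,\hat y^k)-z^k\to0$, and every cluster point solves (1.1). If also $\sum t_k<\infty$, then $\{z^k\}$ converges.*

*Proof.* By (3.2) and $Ax^*=By^*$, the gradient step reduces the squared distance to $z^*$ by at least $2\sigma\gamma_k\|r^k\|^2$. Since $x^*\in C_k$, the first projection reduces it by at least $\|a^k\|^2$. The second reduces it by exactly

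$$\|b^k\|^2+2\langle b^k,\hat y^k-y^*\rangle=\|b^k\|^2-2t_k\ell_k(y^*).$$

Convexity of the squared norm gives (3.3).

If $\Delta_k\to0$, the two stated limits follow from (3.1) and (3.2). Moreover,

$$c(x^k)\le\|\xi^k\|\,\|\hat x^k-x^k\|,\qquad q(y^k)\le\|\nabla q(y^k)\|\,\|\hat y^k-y^k\|.$$

Subgradients are bounded on bounded sets, so every cluster point $\bar z$ is a solution. If $\sum t_k<\infty$, then (3.3) shows that the increments of $\|z^k-\bar z\|^2$ are bounded above by a summable sequence. Thus $\|z^k-\bar z\|$ converges, and its limit is $0$. $\square$

**Theorem 3.3.** *If the target set meets $Q^\circ$, then every sequence generated by Algorithm 3.1 is bounded and all its cluster points solve (1.1). If the target set meets the interior of $Q^\circ$, the sequence converges.*

*Proof.* Choose $z^*\in S$ with $y^*\in Q^\circ$. By (3.3), $\|z^{k+1}-z^*\|\le\|z^k-z^*\|+\sqrt2k^{-2}$, so the sequence is bounded. Summing (3.3) gives

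$$\sum_k\big(\Delta_k+2t_k|\ell_k(y^*)|\big)<\infty.$$

If $y^*$ is interior to $Q^\circ$, then $\ell_y(y^*)<0$ for every $y$. By continuity, $\sup_k\ell_k(y^*)<0$, so $\sum t_k<\infty$. Lemma 3.2 gives both conclusions. $\square$

We now show that, without a star center, a compact target set cannot guarantee convergence.

**Theorem 3.4.** *Assume that $q$ is $C^2$ and $\Sigma$ is connected. Let $K\subset\mathbb R^n$ be nonempty, compact and convex, with $K\cap\ker Q=\emptyset$, and let $\gamma\in(0,1)$. Take $H_1=\mathbb R^{2n+4}$, $H_3=\mathbb R^n$ and $B=I$, and let $A$ select the first $n$ coordinates.*

*There exist a finite convex function $c$ with $A(C)=K$ and a nonempty open set of initial pairs $(z^0,z^1)$ with the following property. For $\gamma_k\equiv\gamma$, $\alpha_k\equiv1$ and every choice of $\theta_k$ satisfying (3.1), the sequence $\{z^k\}$ is asymptotic to a periodic sequence that contains no solution of (1.1). Moreover, $Ax^k-By^k\not\to0$.*

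Since $AA^*=BB^*=I$, the stepsize is admissible whenever $\epsilon<\gamma<\min\{\delta,1-\sigma\}$.

*Proof.* We first prescribe a periodic motion in which $y$ presses for a long time against each point $p_i$ of Lemma 2.3. We then build a convex function that produces this motion.

**Step 1. Constants.** Take $p_i,\lambda_i,\mu$ from Lemma 2.3 and write $\nu_i=\nu(p_i)$. Since $\Sigma$ is a connected manifold, it has a compact connected subset $\Sigma_0$ containing a relative neighborhood of each $p_i$. Put

$$R=6+\operatorname{diam}(\Sigma_0\cup K),\qquad \omega=\frac{\mu}{1+(2m+1)^2},\qquad J=\begin{pmatrix}0&\gamma\\ \gamma&1-\gamma\end{pmatrix}.$$

The characteristic polynomial of $J$ is $t^2-(1-\gamma)t-\gamma^2$, which gives $\gamma\le\|J\|<1$.

There is a constant $L$ such that, for all small $\eta>0$,

$$\|P_{Q(y)}\tilde y-P_{Q(\bar y)}\tilde y\|\le L\eta\|y-\bar y\| \tag{3.4}$$

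whenever $\bar y\in Q$, $\|\bar y-p_i\|\le3\eta$, $\|\tilde y-\bar y\|\le2\eta$ and $\|y-\bar y\|\le\eta$. This follows from (2.2), because $\ell_{\bar y}(\tilde y)_+=O(\eta)$ and the gradient of $y\mapsto\ell_y(\tilde y)$ is $\nabla^2q(y)(\tilde y-y)=O(\eta)$.

Write $p_i^\pm=p_i\pm\eta\nu_i$. Fix $\eta\le\min\{1,\omega/12\}$ so small that (3.4) and the following conditions hold:

- $\|J\|+L\eta<1$, and $p_i^-\in D$ for all $i$;
- every point of $\Sigma$ within $8\eta$ of some $p_i$ lies in $\Sigma_0$;
- $\|\nu(y)-\nu_i\|\le\omega/(4R)$ for $y\in Q$ with $\|y-p_i\|\le3\eta$.

Let $T$ be a large parameter. In Steps 2 and 3, implied constants do not depend on $T$.

**Step 2. A closed tour.** We choose controls $s^k\in\mathbb R^n$, which will be the values of $Ax$, for the recursion

$$\bar y^{k+1}=P_{Q(\bar y^k)}\big(\bar y^k+\gamma(s^k-\bar y^k)\big).$$

Define

$$f^k=s^k-\gamma(s^k-\bar y^k)-s^{k+1}.$$

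*A visit to $p_i$* starts from $p_i^+$ and uses the constant control $p_i^-$. All its points lie in $Q$, so $\bar y^k\in Q(\bar y^k)$. By (2.1),

$$\|\bar y^{k+1}-p_i^-\|^2\le\|\bar y^k-p_i^-\|^2-(2/\gamma-1)\|\bar y^{k+1}-\bar y^k\|^2.$$

Thus $0<\operatorname{dist}(p_i^-,Q)\le\|\bar y^k-p_i^-\|\le2\eta$, and the increments tend to zero if the visit is continued indefinitely. While the control stays fixed, $f^k=\gamma(\bar y^k-p_i^-)$, and $f^k+\bar y^{k+1}-\bar y^k$ is a nonnegative multiple of $\nu(\bar y^k)$. Hence, after a number of steps independent of $T$, we always have

$$\Big\|\frac{f^k}{\|f^k\|}-\nu_i\Big\|\le\frac{\omega}{2R}. \tag{3.5}$$

From then on, continue until the sum of $\|f^k\|$ over these further steps first exceeds $\lambda_iT$. Call these steps *regular*. End the visit with one more step with control $p_i^-$, called its *closing step*. On a regular step, $s^k=s^{k+1}=p_i^-$.

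*Travel between visits* uses free moves. A move from $y\in Q$ to $y'$ is *free* if $\|y'-y\|\le\gamma\eta$ and $\ell_y(y')<0$. It is produced by the control $y+(y'-y)/\gamma$. The set

$$Z=\{p+t\nu(p)\mid p\in\Sigma_0,\ \gamma\eta\le t\le4\eta\}$$

is compact and connected, it contains every $p_i^+$, and $q<0$ on it. All moves within $Z$ shorter than some fixed length are therefore free. Covering $Z$ by finitely many small balls shows that any two of its points are joined by $O(1)$ free moves within $Z$.

From the endpoint $y$ of a visit to $p_i$, make the free move to $y'=y+\gamma\eta\nu(y)$. The ball of radius $\gamma\eta$ about $y'$ lies in $Q(y)$, and $\|y'-p_i\|\le4\eta$. Hence $\operatorname{dist}(y',D)\in[\gamma\eta,4\eta]$, and the point of $\overline D$ nearest to $y'$ belongs to $\Sigma_0$. Thus $y'\in Z$, and we can travel to the start of the next visit.

Begin with the null move $s^0=\bar y^0=\bar y^1=p_1^+$, visit $p_1,\dots,p_m$ in turn, and travel back to $p_1^+$. Let $N$ be the number of steps, and extend the sequences $N$-periodically. Only $O(1)$ steps in a period are not regular, and all $f^k$ are $O(1)$.

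Every control is within $5\eta$ of $\Sigma_0$. Concavity of $q$ gives $\langle\nu_i,p-p_i\rangle\le0$ for $p\in\Sigma$. Together with (3.5), this yields

$$\langle f^k,s^j-s^{k+1}\rangle\le(6\eta+\omega/2)\|f^k\|\le\omega\|f^k\|\qquad(k\text{ regular},\ j\text{ arbitrary}). \tag{3.6}$$

For $y\in K$ and a regular step of the visit to $p_i$, we likewise have

$$\langle f^k,y-s^{k+1}\rangle\le(\langle\nu_i,y-p_i\rangle+\omega)\|f^k\|.$$

Summing and using (2.3), we obtain

$$\sum_{k=0}^{N-1}\langle f^k,y-s^{k+1}\rangle\le(-3\mu+\omega)T+O(1)\qquad(y\in K). \tag{3.7}$$

**Step 3. A coordinate that orders the steps.** For $0\le k\le N-2$, put

$$\rho_k=\begin{cases}\sqrt{\omega/T}\,\|f^k\|,&k\text{ regular},\\ 2\sqrt{\omega T},&k\text{ closing},\\ T^{1/4},&\text{otherwise}.\end{cases}$$

Step $N-1$ is a free move, and for it we put $\rho_{N-1}=-\sum_{k\le N-2}\rho_k$. Then

$$|\rho_{N-1}|=(2m+1)\sqrt{\omega T}+O(T^{1/4}).$$

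For large $T$, every nonregular step has $|\rho_k|\ge T^{1/4}$. Define a periodic sequence by $\tau^0=0$ and $\tau^{k+1}=\tau^k-\rho_k$. For $X=(s,\tau)\in\mathbb R^{n+1}$, put

$$h_k(X)=\langle f^k,s-s^{k+1}\rangle+\rho_k(\tau-\tau^{k+1}),\qquad X^k=(s^k,\tau^k).$$

We claim that, for large $T$ and $0\le k\le N-1$,

$$h_k(X^k)>0,\qquad h_k(X^j)<0\quad(k+2\le j\le N-1). \tag{3.8}$$

Indeed, $h_k(X^k)$ equals $\rho_k^2$ on regular steps, and is at least $T^{1/2}-O(1)$ on the others. The second inequality is clear if $s^j=s^{k+1}$, since $\tau^j<\tau^{k+1}$. Otherwise one of the steps $k+1,\dots,j-1$ is nonregular. If $k$ is also nonregular, then $h_k(X^j)\le O(1)-T^{1/2}$. If $k$ is regular, those steps include a closing step, and (3.6) gives $h_k(X^j)\le\omega\|f^k\|-2\omega\|f^k\|$. This proves (3.8).

By periodicity, for every $\tau$,

$$\sum_{k=0}^{N-1}\rho_k(\tau-\tau^{k+1})=\frac12\sum_{k=0}^{N-1}\rho_k^2\le\rho_{N-1}^2=(2m+1)^2\omega T+o(T).$$

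Adding (3.7) gives $\sum_kh_k\le-2\mu T+o(T)$ on $K\times\mathbb R$. For large $T$, therefore,

$$\bar h:=\frac1N\sum_{k=0}^{N-1}h_k\le-\frac{\mu T}{N}<0\qquad\text{on }K\times\mathbb R. \tag{3.9}$$

**Step 4. The convex function.** Only the average of the $h_k$ is known to be negative on $K\times\mathbb R$. We add coordinates to obtain this property for each step separately.

Write $\bar h(X)-h_k(X)=\langle l^k,(X,1)\rangle$ with $l^k\in\mathbb R^{n+2}$. Then $\sum_kl^k=0$. For a large parameter $M$, chosen after $T$, define a periodic sequence by $\pi^0=0$ and $\pi^{k+1}=\pi^k-l^k/M$. In $\mathbb R^{2n+3}$, put

$$\bar x^k=(s^k,\tau^k,\pi^k),\qquad g^k=(f^k,\rho_k,l^k/M),$$

$$C_*=\{(s,\tau,\pi)\mid s\in K,\ |\tau|\le1,\ \|\pi-M(s,\tau,1)\|\le1\}.$$

The set $C_*$ is compact and convex. With $A(s,\tau,\pi)=s$, we have $A(C_*)=K$ and

$$\bar x^k-\gamma A^*(A\bar x^k-\bar y^k)=\bar x^{k+1}+g^k. \tag{3.10}$$

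As $M\to\infty$,

$$\langle g^k,\bar x^j-\bar x^{k+1}\rangle=h_k(X^j)+O(M^{-2}),$$

$$\langle g^k,x-\bar x^{k+1}\rangle=\bar h(X)+O(M^{-1})\quad\text{uniformly for }x=(X,\pi)\in C_*.$$

Take $M$ so large that these quantities keep the strict signs in (3.8) and (3.9).

Let $d^k=\bar x^{k+1}-\bar x^k$, and let $\Pi_k$ be the orthogonal projector onto $(d^k)^\perp$. For $\kappa>0$, let $\psi(t)=t^2/2$ on $[0,\kappa]$ and $\psi(t)=\kappa t-\kappa^2/2$ for $t>\kappa$. The functions

$$c_k(x)=\langle g^k,x-\bar x^{k+1}\rangle+(1-\gamma)\,\psi(\|\Pi_k(x-\bar x^k)\|),\qquad0\le k\le N-1,$$

are convex, and $c_k(\bar x^{k+1})=0$. Since $\psi(t)\le\kappa t$, a small $\kappa$ gives

$$c_k(\bar x^k)>0,\qquad c_k(\bar x^j)\le0\quad(k<j\le N-1),\qquad c_k<0\ \text{ on }C_*.$$

Put $c_N=\operatorname{dist}(\cdot,C_*)$ and $W_N=1$. Choose positive numbers $W_{N-1},\dots,W_0$, in this order, so that $W_kc_k(\bar x^k)>W_jc_j(\bar x^k)$ for all $j>k$. Then

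$$c_*=\max_{0\le k\le N}W_kc_k$$

is convex and $\{c_*\le0\}=C_*$. For $0\le k\le N-1$, it equals $W_kc_k>0$ near $\bar x^k$. The half-space it defines at $\bar x^k$ is therefore $\{x\mid\langle g^k,x-\bar x^{k+1}\rangle\le0\}$. By (3.10), $\bar z^k=(\bar x^k,\bar y^k)$ is a periodic orbit of the algorithm without inertia. None of its points is a solution.

**Step 5. The orbit attracts.** Make one step without inertia from $\bar z^k+e$, where $e=(e_x,e_y)$ is small and $e_x=(e_s,e_\tau,e_\pi)$. Put

$$e_x'=e_x-\gamma A^*(e_s-e_y)-(1-\gamma)\Pi_ke_x,\qquad e_y'=e_y+\gamma(e_s-e_y).$$

The linearization of $c_k$ at $\bar x^k+e_x$ has gradient $g'=g^k+(1-\gamma)\Pi_ke_x$. Its value at $\bar x^{k+1}$ is $-\frac{1-\gamma}2\|\Pi_ke_x\|^2$. The point to be projected is $\bar x^{k+1}+g'+e_x'$, which lies outside the half-space. Hence the new $x$-component is

$$\bar x^{k+1}+P_{(g^k)^\perp}e_x'+O(\|e\|^2).$$

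The new $y$-component is within $\|e_y'\|+L\eta\|e_y\|$ of $\bar y^{k+1}$. During a visit, this follows from (3.4) and the nonexpansiveness of projections. During a free move, the projection is locally inactive. The new distance to $\bar z^{k+1}$ is thus at most $\Phi_k(e)+O(\|e\|^2)$, where

$$\Phi_k(e)^2=\|P_{(g^k)^\perp}e_x'\|^2+(\|e_y'\|+L\eta\|e_y\|)^2.$$

We show that $\Phi_k(e)<\|e\|$ for $e\ne0$.

On a regular step, $d^k$ has zero $s$-component. Thus $(e_s',e_y')=J(e_s,e_y)$, with $J$ acting blockwise, and

$$\Phi_k(e)^2\le(\|J\|+L\eta)^2\|(e_s,e_y)\|^2+\|(e_\tau',e_\pi')\|^2.$$

On the coordinates $(\tau,\pi)$, the map $e\mapsto e'$ fixes $d^k$ and multiplies its orthogonal complement by $\gamma$. So $\Phi_k(e)<\|e\|$ unless $e$ is a multiple of $(d^k,0)$. In that case $e'=e$, and the inequality is still strict because $\langle g^k,d^k\rangle=-c_k(\bar x^k)\ne0$.

On the other steps, $|\rho_k|\ge T^{1/4}$, while $f^k$ and $s^{k+1}-s^k$ are bounded. If $T$ and then $M$ were chosen large, the lines spanned by $g^k$ and $d^k$ are as close to the $\tau$-axis as we wish. The linear map $e\mapsto(P_{(g^k)^\perp}e_x',e_y')$ is then close to the map acting as $J$ on $(s,y)$, as $0$ on $\tau$, and as $\gamma I$ on $\pi$. That map has norm $\|J\|$, and $\|J\|+L\eta<1$ gives the claim.

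Each $\Phi_k$ is continuous and positively homogeneous. Consequently there are $\varrho<1$ and $\varepsilon>0$ such that one step without inertia takes $\bar z^k+e$ to within $\varrho\|e\|$ of $\bar z^{k+1}$, for all $k$ and $\|e\|\le\varepsilon$. We may assume $c_*>0$ on these neighborhoods.

The half-spaces of Algorithm 3.1 depend on $z^k$ and not on $w^k$. The gradient step is nonexpansive, since $\|[A,-B]\|^2=2$ and $\gamma<1$. Inertia at time $k$ therefore changes the next iterate by at most $\sqrt2k^{-2}$. Choose $k_0$ with $\sqrt2k_0^{-2}\le(1-\varrho)\varepsilon$. A sequence that is within $\varepsilon$ of $\bar z^0$ at time $k_0+1$ then follows the orbit forever. Its errors satisfy $E_{k+1}\le\varrho E_k+\sqrt2k^{-2}$, so they tend to zero.

**Step 6. The first $k_0$ iterations.** Add a last coordinate $\zeta$, ignored by $A$. Take $\Lambda>c_*(\bar x^0)$ and define

$$c(x,\zeta)=\max\Big\{c_*(x),\ \Lambda\max_{0\le j<k_0}3^j(\zeta-j)\Big\}.$$

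Then $C=C_*\times(-\infty,0]$ and $A(C)=K$. Near $(\bar x^0,i)$, for $i=1,\dots,k_0$, only the term $j=i-1$ is active. The half-space there is $\{\zeta\le i-1\}$.

Start from $z^0=z^1=((\bar x^0,k_0),\bar y^0)$. Since $A\bar x^0=\bar y^0$ and $q(\bar y^0)<0$, only $\zeta$ moves during the first $k_0$ iterations. It falls by $1$ each time, whatever $\theta_k\in[0,1]$ is. Near this trajectory the steps are Lipschitz, uniformly in $\theta_k$. Hence, for all nearby initial pairs, the other coordinates are within $\varepsilon$ of $\bar z^0$ at time $k_0+1$, and $\zeta^{k_0+1}\le0<\zeta^{k_0}$.

From then on, by induction, $c$ coincides with $c_*$ near the iterates and $\zeta$ moves only by inertia. So $\zeta^k$ is nonincreasing, and it converges by (3.1). Step 5 applies to the other coordinates. Finally, $A\bar x^k\ne\bar y^k$ on regular steps, so $Ax^k-By^k\not\to0$. $\square$

In graph form, $\Sigma$ is connected. Lemma 2.2 and Theorems 3.3 and 3.4 therefore give the following criterion.

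**Corollary 3.5.** *Let $q$ be $C^2$ and of graph form, let $K$ be nonempty, compact and convex, and let $\epsilon<\min\{\delta,1-\sigma\}$. The following are equivalent.*

*(a) For every finite-dimensional problem (1.1) with this $q$, a convex $c$ and target set $K$, every sequence generated by Algorithm 3.1 is bounded and all its cluster points are solutions.*

*(b) $K$ contains a star center of $Q$.*

**Remark 3.6.** For a general concave $q$, we do not decide the case in which $K$ meets $\ker Q$ but not $Q^\circ$. The function $c$ in Theorem 3.4 is nonsmooth and depends on $\gamma$. A particular problem can behave well without a star center, as the next section shows.

## 4. Examples

**Example 4.1** ([11, Example 4.1]). Let $c(x)=x_2^2+x_3^2-4$, let $q$ be given by (1.2), and let

$$A=\begin{pmatrix}-2&-1&3\\0&2&5\\2&0&2\end{pmatrix},\qquad B=\begin{pmatrix}3&4&2\\0&1&-5\\4&2&0\end{pmatrix}.$$

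Here $\ell_p(y)=q(y)+(y_1-p_1)^2$, so $\ker Q=\emptyset$ and Theorem 3.3 does not apply. The next result covers the value $\sigma=0.8$ used in the experiments of [11].

**Theorem 4.2.** *If $\sigma\ge1/2$, every sequence generated by Algorithm 3.1 for Example 4.1 converges to a solution.*

*Proof.* The pair $x^*=(0.1,1,1.4)$, $y^*=(0,1.5,-1.5)$ is a solution, with $Ax^*=By^*=(3,9,3)$. We show that $\Delta_k$ absorbs the last term of (3.3). Put

$$s=|y_1^k|,\qquad m=\|\nabla q(y^k)\|=\sqrt{4s^2+1},\qquad d=\frac{(-q(y^k))_+}{m},$$

$$X=\|\hat x^k-x^k\|,\qquad Y=\|Ax^k-By^k\|,\qquad \beta=\|b^k\|,\qquad \varepsilon_k=\|w^k-z^k\|+q(y^k)_+.$$

Then $\ell_k(y^*)=s^2-2.5$. Implied constants below do not depend on $k$.

Since $\hat x^k\in C_k$, the number $\rho=\|(x_2^k,x_3^k)\|$ satisfies $\rho^2-4\le2\rho X$. Hence $\rho\le2+2X$. The identity

$$\langle(1,-6,1),Ax-By\rangle=-13x_2-25x_3-7y_1-32y_3$$

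gives $32y_3^k\le7s+\sqrt{794}\,(2+2X)+\sqrt{38}\,Y$. As $y_3^k\ge1+s^2-md$, we obtain

$$F(s):=s^2-0.25s-0.8\le md+1.8X+0.2Y. \tag{4.1}$$

For $s\ge0$,

$$1.02F(s)-(s^2-2.5)=0.02s^2-0.255s+1.684>0,$$

$$sF(s)-3(s^2-2.5)=(s+1.35)(s-2.3)^2+0.12s+0.3585>0.$$

If $s^2>2.5$, it follows that $0<(s^2-2.5)/F(s)\le\min\{1.02,m/6\}$. By (4.1) and $\beta=t_km$,

$$2t_k\ell_k(y^*)\le\beta\,(2.04d+0.6X+Y/15). \tag{4.2}$$

This also holds, trivially, if $s^2\le2.5$.

Suppose that $t_k>0$. Dividing $\ell_k(\hat y^k)=0$ by $m\ge1$ gives

$$d+\beta\le\varepsilon_k+\frac{\gamma_k}{m}\langle\nabla q(y^k),B^*r^k\rangle\le\varepsilon_k+\gamma_k\min\{\|B^*r^k\|,\,6\|r^k\|\}. \tag{4.3}$$

Here we used $\|B(p_1,0,p_3)\|^2=25p_1^2+12p_1p_3+29p_3^2\le36(p_1^2+p_3^2)$. We also have

$$X\le\gamma_k\|A^*r^k\|+\|a^k\|+\varepsilon_k,\qquad Y\le\|r^k\|+O(\varepsilon_k).$$

Put $E=\gamma_k\|r^k\|^2$. Since $\sigma\ge1/2$,

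$$\gamma_k^2(\|A^*r^k\|^2+\|B^*r^k\|^2)\le E,\qquad \Delta_k\ge E+\|a^k\|^2+\beta^2.$$

Insert these bounds and (4.3) into (4.2), and use $\sqrt{2.04^2+0.6^2}<2.13$. This gives

$$\begin{aligned}
2t_k\ell_k(y^*)&\le2.13\beta\sqrt E-2.04\beta^2+0.6\beta\|a^k\|+0.4E+O(\varepsilon_k\sqrt{\Delta_k})\\
&\le0.9E+0.3\|a^k\|^2+0.53\beta^2+O(\varepsilon_k\sqrt{\Delta_k})\\
&\le0.95\Delta_k+O(\varepsilon_k^2).
\end{aligned}$$

The last bound also holds if $t_k=0$. By (3.3),

$$\|z^{k+1}-z^*\|^2\le\|w^k-z^*\|^2-0.05\,\alpha\Delta_k+O(\varepsilon_k^2). \tag{4.4}$$

Let $R_k=1+\max_{j\le k}\|z^j-z^*\|$, so that $m\le2R_k$. Since $q(y^{k+1})\le\ell_k(y^{k+1})\le(1-\alpha_k)\ell_k(v^k)$, we have

$$q(y^{k+1})_+\le(1-\alpha)\big(q(y^k)_++2R_kk^{-2}\big).$$

Iterating gives $\varepsilon_k=O(R_kk^{-2})$, and (4.4) yields $R_{k+1}\le(1+O(k^{-2}))R_k$. Thus $\{z^k\}$ is bounded, and (4.4) gives $\sum\Delta_k<\infty$.

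Along the indices with $t_k>0$, the right side of (4.1) tends to zero, by Lemma 3.2 and (4.3). For all large such indices, therefore, $s<1.2$ and $\ell_k(y^*)<-1$. Summing (3.3) gives $\sum t_k<\infty$, and Lemma 3.2 completes the proof. $\square$

**Example 4.3.** Keep the function (1.2), and let $K$ be any closed ball centered at $0$. Since $0\in K\cap Q$ and $\ker Q=\emptyset$, Theorem 3.4 gives a consistent problem in $\mathbb R^{10}\times\mathbb R^3$ with an attracting cycle.

Every fixed point of the iteration for this problem is a solution. Indeed, at a fixed point we have $x\in C$ and $y\in Q$, and (2.1) gives $Ax=P_Ky$. Suppose that $r=Ax-y\ne0$. Then $q(y)=0$ and $r$ is a positive multiple of $\nabla q(y)$, so $r_3>0$. But $r=P_Ky-y$ is a negative multiple of $y$, and $y_3=1+y_1^2>0$, a contradiction. Excluding false fixed points is therefore not enough to extend [11, Theorem 3.2] to the constraint used in its own example.

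**Example 4.4.** Let $q(y)=y_2-\sqrt{1+y_1^2}$ on $\mathbb R^2$. The tangent half-planes are $y_2\le\cos t+y_1\sin t$ with $|t|<\pi/2$, so $\ker Q=\{y\mid y_2\le-|y_1|\}$. Take $K=[-1,1]\times\{h\}$. For every $h<1$, all of $K$ lies in the interior of $Q$. Nevertheless, property (a) of Corollary 3.5 holds exactly when $h\le0$.
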